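# Model Selection for Online Control of Misspecified Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner controls an unknown Linear Quadratic Regulator (LQR) with $n$ states and $d$ inputs for $T$ steps. It is given low-dimensional models of the dynamics, any of which may be wrong. For one $r$-dimensional model, the regret bound of Lee, Rantzer and Matni contains $T$ times the square root of the misspecification. They asked whether this linear term can be removed without losing the benefit of the model. We answer yes. If the model lies at distance $\delta$ from the truth, our algorithm knows nothing about $\delta$ and has regret
$$O\big(\min\{\sqrt{drT}+\delta^2T,\ d\sqrt{nT}\}\big),$$
plus a term polylogarithmic in $T$. We prove a matching lower bound. The same algorithm competes with the best model in any list, losing a factor logarithmic in the length of the list. Adapting to unknown sparsity is harder. We determine all achievable regret profiles up to logarithmic factors, and show that the price of adaptation is $n^{1/8}$. The proofs build on the separation of closed-loop and injected excitation that Luo, Gupta and Kolar used for non-stationary LQR.

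## 1 Introduction

We study the control of an unknown linear system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,$$
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^d$, i.i.d. noise $w_t$, and known cost $c_t=x_t^\top Qx_t+\|u_t\|^2$. If $J^*$ is the optimal average cost, the regret of a learner is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^Tc_t-TJ^*.$$
Without prior knowledge, the optimal regret is $\tilde\Theta(d\sqrt{nT})$ (Simchowitz and Foster, 2020). A designer often knows more: a physical parametrization, a basis learned on similar systems, or that few entries of $B$ are nonzero. Such knowledge is rarely exact.

Lee, Rantzer and Matni (2024) formalized this situation. Their learner receives an $r$-dimensional subspace meant to contain $[A\ B]$, at subspace distance $\mathfrak d$ from one that does. Apart from a polylogarithmic term, they prove regret
$$O(\sqrt{drT}\log T)+O(\sqrt{\mathfrak d}\,T).$$
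The result requires $\mathfrak d$ to be small, and the algorithm needs a bound on $\mathfrak d$. They leave open whether the linear term can be eliminated while the benefit of the model is kept (their Section 3.1).

We settle this question as part of a general result on model selection. The following bounds omit an additive $O((n+d)^2\log^2(endT))$.

* **One model.** Let $\delta\le\mathfrak d\,\|[A\ B]\|_F$ be the Frobenius distance from $[A\ B]$ to the model. With no knowledge of $\delta$ and no restriction on it, we obtain regret $O(\min\{\sqrt{drT}+\delta^2T,\ d\sqrt{nT}\})$. The square root of the misspecification becomes a square, and the regret never exceeds the order of learning from scratch. The rate is optimal even if $\delta$ is known.
* **Many models.** Given any finite list of subspaces, we match the bound for the best one, up to a factor logarithmic in the length of the list.
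* **Unknown sparsity.** If $B$ has $s$ nonzero entries and $s$ is known, the minimax regret is $\tilde\Theta(\sqrt{dsT})$. If $s$ is unknown, the best achievable profiles are, up to logarithmic factors,
$$s\mapsto\sqrt{dT}\,\Big(\lambda+\sqrt s+\frac{\min\{s,\sqrt n\}}{\lambda}\Big),\qquad\lambda\ge1 .$$
The smallest possible worst-case ratio to $\sqrt{dsT}$ is therefore $\tilde\Theta(n^{1/8})$.

The lower bounds are proved for $n\ge2d$ and $T\ge Cn^3$.

Our starting point is the work of Luo, Gupta and Kolar (2021) on drifting dynamics. They observe that weak exploration makes least squares ill-conditioned, so that a small model error threatens a large bias. To prevent this, they freeze the feedback gain and treat two parts of the parameter separately. The process noise reveals the closed-loop matrix for free. The remaining part is seen only through injected noise, which is independent of the state. They also describe LQR as, in essence, a bandit problem with linear feedback and locally quadratic cost. We turn this description into a reduction and apply it to errors in the model class.

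**Technical challenges and novelty:**

1. *Misspecification is not amplified.* We reduce LQR to a static game. The player observes a noisy $Bv$ at price $\|v\|^2$ and finally pays $T\|\hat B-B\|_F^2$. The models are used only inside this game, where the design is well conditioned.
2. *The exploration level is found by testing.* The right amount of exploration depends on which model is good. Estimating all of $B$ to find this out is too expensive. We estimate only the size of the current error, partly by spending the test energy on three random input directions.
3. *An impossibility result.* A perturbation of about $\sqrt n$ entries of one column is nearly as hard to detect as to estimate. This forces the trade-off for sparsity.

**Paper Outline:** Section 2 reviews related work. Sections 3 and 4 give background and assumptions, and Section 5 the algorithm. Section 6 states the statistical lemmas. Sections 7 and 8 contain the upper and lower bounds. Deferred proofs are in the appendices.

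**Notation:** $\|\cdot\|$ is the Euclidean or operator norm. Inner products, projections and distances between matrices use the Frobenius norm. A random vector or matrix $E$ is *$\nu$-sub-Gaussian* if $\mathbb Ee^{\langle U,E\rangle}\le e^{\nu\|U\|_F^2/2}$ for all $U$. We put $\ell=\log(endT)$. The letters $c,C$ denote positive constants that depend only on the parameter $\kappa$ of Assumption 1.

## 2 Related Work

**Learning and control of LQR:** Abbasi-Yadkori and Szepesvári (2011) proved $\tilde O(\sqrt T)$ regret, and Mania et al. (2019) obtained it by certainty equivalence. Simchowitz and Foster (2020) found the optimal dependence on dimension. Their analysis already uses the fact that the closed loop is learned faster than the rest. Cassel et al. (2020) proved polylogarithmic regret when $B$ is known. The last stage of our controller is a version of their method that tolerates an error in $B$. Perdomo et al. (2021) project onto a set around a coarse estimate to ensure stability, as we do.

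**Structured and misspecified dynamics:** Ibrahimi et al. (2012) study sparse systems under identifiability conditions. Liu (2026) separates logarithmic from square-root regret for correctly specified structured families. To our knowledge, Lee et al. (2024) give the best previous bound for a misspecified basis. Under an additional excitation assumption, they also obtain $O(\log^2T+\mathfrak d^2T)$. We make no such assumption. Section 8 shows that polylogarithmic regret on a correct model is in general incompatible with $\sqrt T$ regret on a wrong one.

**Non-stationary control:** Luo et al. (2021), adapting Chen et al. (2019), explore at geometrically spaced intensities and compare a stored estimate with a fresh one. We use such comparisons to decide how much to explore. Their paper does not consider structured models or model selection.

**Model selection for bandits:** Optimal adaptation is impossible for general contextual bandits (Marinov and Zimmert, 2021) and for linear bandits (Zhu and Nowak, 2022). Foster et al. (2019) obtain positive results from the fact that a squared error is easier to estimate than a parameter. We use the same fact.

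**Statistical tools:** Our fit is the penalized estimator of Birgé and Massart (2001). Estimating its error on fresh data follows Robins and van der Vaart (2006). The threshold $\sqrt n$ is familiar from sparse detection and confidence sets (Baraud, 2002; Nickl and van de Geer, 2013). Estimating a Frobenius norm from a few random directions appears in Gudmundsson et al. (1995). One of our lower bounds uses Assouad's method in the adaptive form of Arias-Castro et al. (2013).

## 3 Preliminaries – LQR

Assume $Q\succeq I$ and $\mathbb Ew_tw_t^\top=I$. For a stabilizing gain $K$ with closed loop $F=A+BK$, let $P_K$ solve $P_K=Q+K^\top K+F^\top P_KF$. The average cost of $K$ is $J(K)=\operatorname{tr}P_K$. Let $K^*$ be the optimal gain and $P=P_{K^*}$, so that $P\preceq P_K$. Define the *gap*
$$g_t=(u_t-K^*x_t)^\top(I+B^\top PB)(u_t-K^*x_t)\ge0 .$$
Summing the Bellman equation gives
$$\mathcal R(T)=\mathbb E\sum_{t=1}^Tg_t-\mathbb E\,x_{T+1}^\top Px_{T+1}.\tag{1}$$
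The same equation shows that $J(K)-J^*$ is the stationary mean of the gap under $K$.

**Cost of model estimation error:**

**Lemma 1** (Simchowitz and Foster, 2020, Theorems 3 and 5). *There are universal constants $c_0\in(0,1]$ and $C_0$ with the following property. Suppose $\max\{\|\hat A-A\|,\|\hat B-B\|\}\le c_0\|P\|^{-5}$. Then $(\hat A,\hat B)$ is stabilizable, its optimal gain $\hat K$ stabilizes $(A,B)$, $P_{\hat K}\preceq2P$, and*
$$J(\hat K)-J^*\le C_0\|P\|^8\big(\|\hat A-A\|_F^2+\|\hat B-B\|_F^2\big).$$

**The basic trade-off:** Informally, injecting energy $N$ into each input costs $dN$. A model of dimension $r$ at distance $\delta$ then yields squared error $\delta^2+r/N$, which is paid $T$ times. The best $N$ is $\sqrt{rT/d}$, and it depends on which model is good.

## 4 Model and Preliminaries – Misspecified LQR

**Assumption 1.** The learner knows $T$, $Q\succeq I$, a number $\kappa\ge2$, and a stabilizing gain $K_0$ with $P_{K_0}\preceq\kappa I$. Also $\|B\|\le\kappa$, and the $w_t$ are i.i.d. and $\kappa$-sub-Gaussian with covariance $I$.

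Call $K$ *safe* if it is stabilizing and $P_K\preceq2\kappa I$. Both $K_0$ and $K^*$ are safe. Put $\rho^2=1-1/(2\kappa)$. For safe $K$, the equation for $P_K$ gives $K^\top K\preceq P_K$ and $F^\top P_KF\preceq\rho^2P_K$. Hence
$$\|K\|^2\le2\kappa,\qquad\|F^i\|^2\le2\kappa\rho^{2i}.\tag{2}$$
If a safe $K$ is run for $\tau$ steps from a given state $x$, the state covariance stays below the stationary one. Therefore
$$\mathbb E\sum g_t\le\tau\,(J(K)-J^*)+C\|x\|^2.\tag{3}$$

**Models.** The learner has a finite family of subspaces $\mathcal U_m\subseteq\mathbb R^{n\times d}$, $m\in\mathcal M$. Each has a dimension bound $r_m\ge1$ and a weight $L_m\ge1$, with $\sum_me^{-L_m}\le1$. Define
$$\delta_m=\operatorname{dist}(B,\mathcal U_m),\qquad p_m=r_m+L_m,\qquad q_m=\sqrt{r_mL_m}+L_m .$$
The distances $\delta_m$ are unknown. The number $p_m$ measures the difficulty of estimation in model $m$, and $q_m$ that of testing.

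These models constrain only $B$. Given a subspace for $[A\ B]$, we use its image under $[A\ B]\mapsto B$. This increases neither the dimension nor the distance, so the setting of Lee et al. is covered.

**The measurement game.** Let $\sigma^2=1+4\kappa^3$. A player adaptively chooses queries $v_1,v_2,\ldots\in\mathbb R^d$ and receives answers $Bv_i+\zeta_i$. Each $\zeta_i$ is $\sigma^2$-sub-Gaussian conditionally on the past and on $v_i$. The player eventually returns $\hat B$. Its *risk* is
$$\mathbb E\Big[\sum_i\|v_i\|^2+T\min\{\|\hat B-B\|_F^2,d\}\Big],$$
maximized over all such noise processes.

For $\Gamma\in\mathbb R^{d\times k}$, the operation $\mathrm{Measure}(\Gamma,N)$ queries the columns of $\sqrt N\,\Gamma$ and divides the answers by $\sqrt N$. It uses energy $N\|\Gamma\|_F^2$. It returns $B\Gamma+E$, where $E$ is conditionally $(\sigma^2/N)$-sub-Gaussian.

## 5 Algorithm MS-LQR

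We first give a strategy for the game, and then a controller that plays it.

> **Algorithm 1: Select.** The input is $\lambda\ge1$. At level $j=0,1,\ldots$, set $N_j=2^j\lambda\sqrt{T/d}$ and $\nu_j=\sigma^2/N_j$.
>
> 1. *Fit.* Take $Y=\mathrm{Measure}(I,N_j)$. Let $\hat m$ minimize $\operatorname{dist}(Y,\mathcal U_m)^2+16\nu_jp_m$. Let $\hat B_j$ be the projection of $Y$ onto $\mathcal U_{\hat m}$.
> 2. *Model tests.* Take two further results $Y',Y''$ of $\mathrm{Measure}(I,N_j)$. With $\Pi_m$ the projection onto $\mathcal U_m+\mathbb R\hat B_j$, set
> $$S_m=\langle\Pi_m(Y'-\hat B_j),\ \Pi_m(Y''-\hat B_j)\rangle .$$
> 3. *Sketched test.* Draw $\Gamma_j$ uniformly from $\{\Gamma\in\mathbb R^{d\times3}:\|\Gamma\|_F^2=d\}$. Take two results $Y'_\star,Y''_\star$ of $\mathrm{Measure}(\Gamma_j,N_j)$ and set
> $$S_\star=\langle Y'_\star-\hat B_j\Gamma_j,\ Y''_\star-\hat B_j\Gamma_j\rangle .$$
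> 4. The level *passes* if $S_m\le dN_j/T+50\nu_jq_m$ for all $m$ and $S_\star\le dN_j/T+50\nu_j\sqrt n$. If it passes, or if $N_j\ge T$, return $\hat B_j$.

Each level uses $3d+6$ queries and energy $5dN_j$. There are $O(\ell)$ levels. The threshold $dN_j/T$ is the squared error whose cost over the horizon is comparable to the cost of the level.

The controller uses a state threshold $X=C_1(n+d)\ell$, a base length $\tau_0=\lceil C_2X\rceil$, and radii $\varepsilon_0=c_0\kappa^{-5}$ and $\varepsilon_1=\varepsilon_0/(4\sqrt{2\kappa})$. The constant $C_1$, and then $C_2$, is chosen sufficiently large in terms of $\kappa$. Let $h=O(\ell)$ be the least positive integer with $2\kappa\rho^{2h}X\le1$.

To apply a *pulse* $v$ at time $t$, the controller draws a uniform sign $\xi$. It plays $u=K_0x$ for $h-1$ steps and then plays $u=K_0x+\xi v$. The response is $\xi x_{t+h}$. To answer a *query* $v$, it applies $k=\max\{1,\lceil\|v\|^2/(dh)\rceil\}$ pulses $v/\sqrt k$ and divides the sum of the responses by $\sqrt k$. No pulse has norm above $\sqrt{dh}$.

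> **Algorithm 2: MS-LQR.**
>
> 1. *Warm-up.* Using pulses, compute $\tilde B=\mathrm{Measure}(I,\tau_0)$.
> 2. *Selection.* Using pulses, run Select. Let $\bar B$ be the Frobenius projection of its output $\hat B$ onto $\{M:\|M-\tilde B\|\le\varepsilon_1\}$.
> 3. *Control.* In block $i=0,1,\ldots$, play $u_t=K_ix_t$ for $\tau_i=2^i\tau_0$ steps. Regress $x_{t+1}$ on $x_t$ within the block to obtain $\hat F_i$. Let $K_{i+1}$ be the optimal gain for $(\hat F_i-\bar BK_i,\ \bar B)$.
>
> *Abort* and play $K_0x_t$ forever if $\|x_t\|^2>X$ at the start of a pulse or at a step of Stage 3. Do the same if a new gain is undefined or has squared norm above $2\kappa$.

## 6 Estimation Error under Misspecification

**Why constrained least squares fails.** The natural approach is to run least squares over the model, using data collected with weak exploration. The two-point example of Luo et al. has the following analogue here.

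Take $n=d=1$ and uncorrelated regressors $x_t,u_t$ with second moments $1$ and $\alpha^2\ll1$. Let the true parameter be $(\delta,0)$, and let the model be the line $\{\theta(\alpha,1)\}$. Population least squares minimizes $(\alpha\theta-\delta)^2+\alpha^2\theta^2$, which gives $\theta=\delta/(2\alpha)$. The model is within $\delta$ of the truth, but the estimate of $B$ is off by $\delta/(2\alpha)$. Our algorithm avoids this by never imposing a model on closed-loop data.

**Why comparing two estimates is not enough.** With energy $N$ per input, an unrestricted estimate of $B$ has squared error of order $nd/N$. A comparison based on its confidence radius overlooks smaller errors. The inner products in Select have no squared-noise term in their mean. They resolve errors of size $q_m/N$ within model $m$, and of size $\sqrt n/N$ in any direction.

**Results.** Fix a level and condition on the past. Write $\nu=\nu_j$ and $\Delta=B-\hat B_j$. The following lemmas are proved in Appendix A.

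**Lemma 2.** *For each $m$ and $x>0$, with probability at least $1-e^{-x}$,*
$$\|\Delta\|_F^2\le3\delta_m^2+\nu(48p_m+32x).$$

**Lemma 3.** *Let $H$ be a fixed matrix and $\Pi$ a fixed orthogonal projection of rank at most $r$, where $r\ge1$. Let $E'$ be $\nu$-sub-Gaussian, and let $E''$ be $\nu$-sub-Gaussian conditionally on $E'$. Then there is a random variable $Z\ge0$ with*
$$\tfrac12\|\Pi H\|_F^2-Z\le\langle\Pi(H+E'),\Pi(H+E'')\rangle\le\tfrac32\|\Pi H\|_F^2+Z$$
*and $\Pr[Z>\nu(2\sqrt{rx}+6x)]\le4e^{-x}$ for all $x>0$. In particular, $\mathbb EZ\le C\nu\sqrt r$.*

**Lemma 4.** *For fixed $\Delta\ne0$ and $\Gamma$ drawn as in Select,*
$$\mathbb E\|\Delta\Gamma\|_F^2=\|\Delta\|_F^2,\qquad\mathbb E\frac{\|\Delta\|_F^2}{\|\Delta\Gamma\|_F^2}\le3 .$$

## 7 Regret Upper Bound for MS-LQR

**Theorem 1.** *Under Assumption 1, for every family of models and every $\lambda\ge1$, MS-LQR satisfies*
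$$\mathcal R(T)\le C\min_{m\in\mathcal M}\Big\{\delta_m^2T+\sqrt{dT}\Big(\lambda+\sqrt{p_m}+\frac{\min\{q_m,\sqrt n\}}{\lambda}\Big)\Big\}+C(n+d)^2\ell^2 .$$

**Corollary 1.** *Up to the additive term $C(n+d)^2\ell^2$, the following hold.*

*(a) Given one model of dimension $r\ge1$ at unknown distance $\delta$,*
$$\mathcal R(T)\le C\min\{\sqrt{drT}+\delta^2T,\ d\sqrt{nT}\}.$$

*(b) Given any finite family, $\mathcal R(T)\le C\min_m\{\delta_m^2T+\log(e|\mathcal M|)\sqrt{dr_mT}\}$.*

*(c) Fix $\lambda\ge1$. If $B$ has at most $s$ nonzero entries, where $s\ge1$ is unknown, then with $s'=s\log(4nd)$,*
$$\mathcal R(T)\le C\sqrt{dT}\big(\lambda+\sqrt{s'}+\min\{s',\sqrt n\}/\lambda\big).$$

*Proof.* For (a), use the given model and all of $\mathbb R^{n\times d}$, both with weight $1$, and take $\lambda=1$. For (b), take $L_m=\log(e|\mathcal M|)$ and $\lambda=1$. For (c), use one model for each nonempty support, with weight $s\log(4nd)$ for a support of size $s$. These weights are admissible because $\sum_{s\ge1}\binom{nd}s(4nd)^{-s}\le e^{1/4}-1$. ∎

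### 7.1 Regret Decomposition

**Proposition 1.** *The regret of MS-LQR is at most $C$ times the risk of Select, plus $C(n+d)^2\ell^2$.*

The proof is in Appendix B. It applies to any strategy for the game that makes $O(d\ell)$ queries.

It remains to bound the two terms of the risk. Fix a model $m$ and a noise process. Let $\pi_j$ be the probability that Select reaches level $j$, and put
$$\mathsf E=\sum_jdN_j\pi_j .$$
The expected energy is $5\mathsf E$.

### 7.2 Bounding the Exploration Energy

**Lemma 5.** $\mathsf E\le C\big(\lambda\sqrt{dT}+\delta_m^2T+\sqrt{dp_mT}\big)$.

*Proof.* Condition on the history before level $j$, and write $\Delta_j=B-\hat B_j$. Given the fit, Lemma 3 applies to each $S_{m'}$ with $H=\Delta_j$ and rank bound $r_{m'}+1$. Given also $\Gamma_j$, it applies to $S_\star$ with $H=\Delta_j\Gamma_j$ and rank $3n$. Call the resulting variables $Z_{j,m'}$ and $Z_{j,\star}$. Consider four events.

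* $\|\Delta_j\|_F^2\le3\delta_m^2+208\nu_jp_m$. By Lemma 2 with $x=5$, this fails with probability at most $e^{-5}$.
* $Z_{j,m'}\le50\nu_jq_{m'}$ for all $m'$. Use $x=L_{m'}+5\le6L_{m'}$ in Lemma 3 and a union bound. The failure probability is at most $4e^{-5}$.
* $Z_{j,\star}\le50\nu_j\sqrt n$. This fails with probability at most $4e^{-5}$.
* $\|\Delta_j\Gamma_j\|_F^2\le6\|\Delta_j\|_F^2$. By Lemma 4 and Markov's inequality, this fails with probability at most $1/6$.

All four hold with probability at least $3/4$. In that case each statistic exceeds its penalty term by at most $9\|\Delta_j\|_F^2$. So the level passes if
$$dN_j/T\ge9(3\delta_m^2+208\sigma^2p_m/N_j).$$
This holds whenever $N_j\ge N^*:=C(\delta_m^2T/d+\sqrt{p_mT/d})$.

From the first such level on, $\pi_{j+1}\le\pi_j/4$, while $N_{j+1}=2N_j$. Hence $\sum_jN_j\pi_j\le3\max\{N_0,2N^*\}$. ∎

### 7.3 Bounding the Estimation Error

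**Lemma 6.** *The output of Select satisfies*
$$T\,\mathbb E\min\{\|\hat B-B\|_F^2,d\}\le\delta_m^2T+C\mathsf E+C\sqrt{dT}\,\frac{\min\{q_m,\sqrt n\}}\lambda .$$

*Proof.* Select can return without passing only at the first level $j$ with $N_j\ge T$. This contributes at most $Td\,\pi_j\le\mathsf E$. We bound the contribution of passing levels in two ways. Both use $T\sum_j\nu_j\le2\sigma^2\sqrt{dT}/\lambda$.

*Using the model test.* The matrix $\Delta_j$ is within $\delta_m$ of $\mathcal U_m+\mathbb R\hat B_j$. If level $j$ passes, Lemma 3 gives
$$\|\Delta_j\|_F^2\le\delta_m^2+\|\Pi_m\Delta_j\|_F^2\le\delta_m^2+2\big(dN_j/T+50\nu_jq_m+Z_{j,m}\big).$$
At most one level passes, so $\delta_m^2$ is counted once. Bound the other terms by their sum over all levels reached. The conditional mean of $Z_{j,m}$ is at most $C\nu_jq_m$. The contribution is thus at most
$$\delta_m^2T+2\mathsf E+C\sqrt{dT}\,q_m/\lambda .$$

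*Using the sketched test.* Let $\varrho_j=\|\Delta_j\|_F^2/\|\Delta_j\Gamma_j\|_F^2$, with $\varrho_j=0$ if $\Delta_j=0$. If level $j$ passes, then
$$\|\Delta_j\|_F^2\le2\varrho_j\big(dN_j/T+50\nu_j\sqrt n+Z_{j,\star}\big).$$
Given $\Gamma_j$ and the past, the mean of $Z_{j,\star}$ is at most $C\nu_j\sqrt n$. By Lemma 4, the conditional mean of $\varrho_j$ is at most $3$. Summing over the levels reached bounds the contribution by $6\mathsf E+C\sqrt{dT}\sqrt n/\lambda$.

Take the smaller of the two bounds. ∎

Proposition 1 and Lemmas 5 and 6 prove Theorem 1.

**Computation.** The running time is polynomial in $n,d,T$ and $|\mathcal M|$. For the exponentially large sparse family, the model tests can be omitted. Lemma 5 is unaffected. In Lemma 6, replace the first argument by the bound $\mathbb E(\|\Delta_j\|_F^2-3\delta_m^2)_+\le C\nu_jp_m$, which follows from Lemma 2. This proves Theorem 1 with $p_m$ in place of $q_m$, which still gives Corollary 1(c). The fit then only requires sorting the entries of $Y$.

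## 8 Regret Lower Bounds

In this section $n\ge2d$, $n_0=\lfloor n/2\rfloor$, and $T\ge Cn^3$. All constants are universal.

Take $Q=I$ and standard Gaussian noise. Split the state into parts of dimensions $n_0$, $n_0$ and $n-2n_0$. For $W\in\mathbb R^{n_0\times d}$ with $\|W\|\le1$, let
$$x^{(1)}_{t+1}=w^{(1)}_t,\qquad x^{(2)}_{t+1}=x^{(1)}_t+Wu_t+w^{(2)}_t,\qquad x^{(3)}_{t+1}=w^{(3)}_t.\tag{4}$$
Thus $B$ is $W$ padded with zero rows. Assumption 1 holds with $K_0=0$ and $\kappa=2$. The learner may be randomized and may know $A$. As in Cassel et al. (2020), the difficulty comes from a nearly vanishing input matrix.

**Theorem 2.** *For each $1\le r\le nd$ there is an $r$-dimensional subspace $\mathcal U$ with the following property. For every $\delta\ge0$ and every learner, some system (4) with $\operatorname{dist}(B,\mathcal U)\le\delta$ has*
$$\mathcal R(T)\ge c\min\{\sqrt{drT}+\delta^2T,\ d\sqrt{nT}\}.$$

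**Theorem 3.** *Fix a learner. Let $\mathcal R_s$ be its worst regret over systems (4) in which $B$ has at most $s$ nonzero entries. There is $\lambda\ge1$ such that, for all $1\le s\le nd$,*
$$\mathcal R_s\ge c\sqrt{dT}\big(\lambda+\sqrt s+\min\{s,\sqrt n\}/\lambda\big).$$

For $T\ge Cn^4\ell^4$, the additive term in Theorem 1 is dominated. Theorem 2 then matches Corollary 1(a) up to constants, and Theorem 3 matches Corollary 1(c) up to $\log(4nd)$.

Taking $s=1$ and $s=\lceil\sqrt n\rceil$ in Theorem 3 gives
$$\max_s\frac{\mathcal R_s}{\sqrt{dsT}}\ge c\max\{\lambda,\ n^{1/4}/\lambda\}\ge c\,n^{1/8}.$$
Since $\min\{s',\sqrt n\}\le\sqrt{s'}\,n^{1/4}$, MS-LQR with $\lambda=n^{1/8}$ attains this ratio up to $C\sqrt{\log(4nd)}$.

**Reduction to input errors.** Write $a_t=x_t^{(1)}$. Completing the square in the Bellman equation gives
$$P=\operatorname{diag}\big(I+(I+WW^\top)^{-1},I,I\big),\qquad K^*x_t=-(I+W^\top W)^{-1}W^\top a_t .$$
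Define $\mathcal G(W)=\mathbb E_W\sum_{t<T}\|u_t-K^*x_t\|^2$. Apply (1) at horizon $T-1$, and use $c_T\ge x_T^\top Px_T-\|a_T\|^2$ and $J^*\le n+n_0$. This gives
$$\mathcal R(T)\ge\mathcal G(W)-2n.\tag{5}$$

**Lemma 7.** *Let $U_{i,\gamma}\in\mathbb R^{n_0\times d}$, for $i\le r$ and $\gamma\le k$, be orthonormal, with $\sum_{i,\gamma}U_{i,\gamma}^\top U_{i,\gamma}\preceq(2rk/d)I$. Let $\epsilon^4\le d/(16rT)$. For every learner, some $W=\epsilon\sum_i\theta_iU_{i,\gamma_i}$ with $\theta_i\in\{0,1\}$ has $\mathcal G(W)\ge Tr\epsilon^2/32$.*

*Proof.* Since $T\ge4rd$, all these matrices satisfy $\|W\|_F^2\le r\epsilon^2\le1/8$. We may assume $\mathcal G(W)\le Tr\epsilon^2$ for all of them. Then $\mathbb E_W\sum_{t<T}\|u_t\|^2\le4Tr\epsilon^2$.

Draw the $\theta_i$ and $\gamma_i$ independently and uniformly. Let $\mathbb P_i^0$ and $\mathbb P_i^1$ be the laws of the learner's seed and trajectory when $\theta_i$ is set to $0$ and $1$. The law $\mathbb P_i^0$ does not depend on $\gamma_i$. By the chain rule,
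$$\mathbb E\,\mathrm{KL}(\mathbb P_i^0\|\mathbb P_i^1)=\frac{\epsilon^2}{2k}\,\mathbb E\Big[\sum_{t<T}\sum_\gamma\|U_{i,\gamma}u_t\|^2\Bigm|\theta_i=0\Big]\le\frac{\epsilon^2}k\,\mathbb E\sum_{t<T}\sum_\gamma\|U_{i,\gamma}u_t\|^2 .$$
The average over $i$ is at most $8Tr\epsilon^4/d\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

Project any estimator $\hat W$ onto the span of $\{U_{i,\gamma}\}_\gamma$. Its squared errors under $\theta_i=0$ and $\theta_i=1$ sum pointwise to at least $\epsilon^2/2$. So this component has mean squared error at least $(\epsilon^2/4)\,\mathbb E[1-\mathrm{TV}(\mathbb P_i^0,\mathbb P_i^1)]$. Summing over $i$ gives
$$\mathbb E\|\hat W-W\|_F^2\ge r\epsilon^2/8 .$$

For $t\ge2$, the vector $a_t$ is standard Gaussian and independent of everything else on which $u_t$ depends. Let $\hat W_t=-\mathbb E_{a_t}[a_tu_t^\top]$, integrating over $a_t$ alone. This is an estimator, since it is determined by the learner's rule, seed and observations. Bessel's inequality gives
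$$\mathbb E_{a_t}\|u_t-K^*x_t\|^2\ge\|\hat W_t-W(I+W^\top W)^{-1}\|_F^2\ge\tfrac12\|\hat W_t-W\|_F^2-\|W\|_F^6 .$$
The right side has mean at least $r\epsilon^2(1/16-1/64)$. Sum over $2\le t<T$. ∎

*Proof of Theorem 2.* Let $O$ be a $d\times d$ orthogonal matrix with entries of magnitude at most $\sqrt{2/d}$, such as the discrete cosine matrix. The matrices
$$\sum_{j=1}^dO_{\beta j}\,e_{(\alpha+j)\bmod n_0}\,e_j^\top,\qquad\alpha\le n_0,\ \beta\le d,$$
form an orthonormal basis of $\mathbb R^{n_0\times d}$. Because $d\le n_0$, each of them satisfies $U^\top U\preceq(2/d)I$. Let $\mathcal U$ contain $r'=\min\{r,n_0d\}\ge r/3$ of them, padded with zero rows.

Apply Lemma 7 twice with $k=1$.

* With these $r'$ matrices and $\epsilon^2=\frac14\sqrt{d/(r'T)}$, we get a system with $B\in\mathcal U$ and $\mathcal G\ge c\sqrt{drT}$.
* With the whole basis and $\epsilon^2=\min\{\delta^2/(n_0d),\ \frac14(n_0T)^{-1/2}\}$, we get a system with $\|B\|_F\le\delta$ and $\mathcal G\ge c\min\{\delta^2T,d\sqrt{nT}\}$.

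Average the two bounds and use (5). The term $2n$ is absorbed by $c\sqrt{drT}$ because $T\ge Cn^3$. ∎

**The price of adaptation.** The next lemma shows that a learner that does well at $W=0$ overlooks a sparse column.

**Lemma 8.** *Let $1\le k\le\sqrt{n_0}$ be an integer, and let $N\ge k/10$ satisfy $Tk\ge320N^2$. If $\mathcal G(0)\le dN/8$, then some $W$ with $k$ nonzero entries and $\|W\|\le1$ has $\mathcal G(W)\ge Tk/(640N)$.*

*Proof.* At $W=0$ the optimal input is zero. So some coordinate $j$ has $\mathbb E_0\sum_{t<T}u_{t,j}^2\le N/8$. The event $\mathcal A=\{\sum_{t<T}u_{t,j}^2\le N\}$ then has probability at least $7/8$ under $W=0$.

Fix $k$ disjoint groups of $k$ rows. Let $b$ have one uniformly chosen entry equal to $(10N)^{-1/2}$ in each group, and zeros elsewhere. Put $W=be_j^\top$, so that $\|b\|^2=k/(10N)\le1$.

Stop the experiment just before an input that would violate $\mathcal A$. The stopped record determines whether $\mathcal A$ holds. With $y_t=x^{(2)}_{t+1}-a_t$, its likelihood ratio against $W=0$ is
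$$\Lambda_b=\exp\Big(\sum_tu_{t,j}\langle b,y_t\rangle-\tfrac12\|b\|^2\sum_tu_{t,j}^2\Big).$$
For an independent copy $b'$ we have $\langle b,b'\rangle\ge0$, so $\Lambda_b\Lambda_{b'}\le\Lambda_{b+b'}e^{N\langle b,b'\rangle}$. Since $\mathbb E_0\Lambda_{b+b'}=1$, the mixture over $b$ satisfies
$$1+\chi^2\le\mathbb Ee^{N\langle b,b'\rangle}=\Big(1+\frac{e^{1/10}-1}k\Big)^k\le\frac54 .$$
Its total variation distance from the null law is at most $1/4$. Hence $\mathcal A$ has probability at least $5/8$ under the mixture.

The $j$th optimal input is $-\langle b,a_t\rangle/(1+\|b\|^2)$. For $t\ge2$ these are i.i.d. Gaussians of variance at least $\|b\|^2/4$. By Chebyshev's inequality, their squares sum to at least $T\|b\|^2/8\ge4N$ with probability at least $7/8$.

With probability at least $1/2$, this event and $\mathcal A$ both hold. The triangle inequality then gives $\sum_{t<T}\|u_t-K^*x_t\|^2\ge T\|b\|^2/32$. The average of $\mathcal G$ over $b$ is therefore at least $T\|b\|^2/64$. ∎

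Taking $k=1$ shows that polylogarithmic regret at $W=0$ forces regret $T/\operatorname{polylog}T$ on another system.

*Proof of Theorem 3.* We may assume $\mathcal R_1<\infty$. First apply Lemma 7 to matrices with a single unit entry, using the largest permitted $\epsilon$.

* If $s\ge d$, take $k=1$ and $r=\min\{s,n_0d\}$ entries spread evenly over the columns.
* If $s<d$, take $r=s$, $k=\lfloor d/s\rfloor$, and $rk$ entries in distinct columns.

In both cases the hypothesis of the lemma holds, and (5) gives $\mathcal R_s\ge c\sqrt{dsT}$.

Put $\lambda=\max\{1,\mathcal R_1/\sqrt{dT}\}$. Then $\mathcal R_s\ge\mathcal R_1\ge c\lambda\sqrt{dT}$.

For the last term, take $k=\min\{s,\lfloor\sqrt{n_0}\rfloor\}$ and $N=16\lambda\sqrt{T/d}$. We have $N\ge k/10$, and (5) gives $\mathcal G(0)\le\mathcal R_1+2n\le dN/8$.

If $Tk<320N^2$, then $k/\lambda\le C\lambda$ and the previous bound suffices. Otherwise Lemma 8 gives $\mathcal R_s+2n\ge c\sqrt{dT}\,k/\lambda$. Since $\mathcal R_s\ge c\sqrt{dT}\ge2n$, this proves the third bound. Average the three bounds. ∎

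## 9 Concluding Thoughts

The quadratic cost makes it cheap to check a model. With energy $N=\sqrt{T/d}$ per input, an error that escapes an $r$-dimensional test costs about $T\sqrt r/N=\sqrt{drT}$. This is what the best learner for that model pays anyway. Sparse models lose this property, because for $s\le\sqrt n$ testing is no easier than estimation, up to logarithms.

**Open Questions.** A logarithmic gap remains in the sparse trade-off. Our additive term is quadratic in $n$ because the closed loop is learned without a model, and structure in $A$ might reduce it. Theorem 2 concerns the worst subspace of each dimension. A rate for each individual subspace would have to account for how it couples $A$ and $B$.

## References

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

Y. Abbasi-Yadkori, C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.

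E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. IEEE Trans. Inform. Theory, 2013.

Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. Bernoulli, 2002.

L. Birgé, P. Massart. Gaussian model selection. J. Eur. Math. Soc., 2001.

A. Cassel, A. Cohen, T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. ICML, 2020.

Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. COLT, 2019.

D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. NeurIPS, 2019.

T. Gudmundsson, C. Kenney, A. Laub. Small-sample statistical estimates for matrix norms. SIAM J. Matrix Anal. Appl., 1995.

D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab., 2012.

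M. Ibrahimi, A. Javanmard, B. Van Roy. Efficient reinforcement learning for high dimensional linear quadratic systems. NeurIPS, 2012.

B. Lee, A. Rantzer, N. Matni. Nonasymptotic regret analysis of adaptive linear quadratic control with model misspecification. L4DC, 2024. arXiv:2401.00073.

Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.

Y. Luo, V. Gupta, M. Kolar. Dynamic regret minimization for control of non-stationary linear dynamical systems. arXiv:2111.03772, 2021.

H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.

T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.

R. Nickl, S. van de Geer. Confidence sets in sparse regression. Ann. Statist., 2013.

J. Perdomo, M. Simchowitz, A. Agarwal, P. Bartlett. Towards a dimension-free understanding of adaptive linear control. COLT, 2021.

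J. Robins, A. van der Vaart. Adaptive nonparametric confidence sets. Ann. Statist., 2006.

T. Sarkar, A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. ICML, 2019.

M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. ICML, 2020. arXiv:2001.09576.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

Y. Zhu, R. Nowak. Pareto optimal model selection in linear bandits. AISTATS, 2022.

## Appendix A Proofs for Section 6

We use Gaussian linearization, as in Hsu et al. (2012). Let $E$ be $\nu$-sub-Gaussian, let $\Pi$ be an orthogonal projection of rank at most $r$, and let $G$ be an independent standard Gaussian. For $0\le\mu<1/(2\nu)$,
$$\mathbb Ee^{\mu\|\Pi E\|_F^2}=\mathbb Ee^{\sqrt{2\mu}\langle\Pi G,E\rangle}\le\mathbb Ee^{\mu\nu\|\Pi G\|_F^2}\le(1-2\mu\nu)^{-r/2}.\tag{6}$$
Taking $\mu=1/(4\nu)$ gives
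$$\Pr\big[\|\Pi E\|_F^2>\nu(2r+4x)\big]\le e^{-x}.\tag{7}$$

**Proof of Lemma 2.** Write $Y=B+E$. Let $B_m$ be the projection of $B$ onto $\mathcal U_m$, and let $\Pi_{m,m'}$ project onto $\mathcal U_m+\mathcal U_{m'}$. By (7) and a union bound, with probability at least $1-e^{-x}$,
$$\|\Pi_{m,m'}E\|_F^2\le\nu(2p_m+4p_{m'}+4x)\quad\text{for all }m'.$$
The definition of $\hat m$ gives
$$\|\Delta\|_F^2\le\delta_m^2+2\langle E,\hat B_j-B_m\rangle+16\nu(p_m-p_{\hat m}).$$
Also,
$$2\langle E,\hat B_j-B_m\rangle\le4\|\Pi_{m,\hat m}E\|_F^2+\tfrac14\|\hat B_j-B_m\|_F^2\le4\|\Pi_{m,\hat m}E\|_F^2+\tfrac12\|\Delta\|_F^2+\tfrac12\delta_m^2 .$$
Substitute and rearrange. The terms in $p_{\hat m}$ cancel. ∎

**Proof of Lemma 3.** Let $a=\|\Pi H\|_F$ and $\eta=\langle\Pi H/a,E'+E''\rangle$, with $\eta=0$ if $a=0$. The inner product in the lemma equals $a^2+a\eta+\langle\Pi E',E''\rangle$. So both inequalities hold with
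$$Z=\eta^2/2+|\langle\Pi E',E''\rangle| .$$
Since $\eta$ is $2\nu$-sub-Gaussian, $\Pr[\eta^2/2>2\nu x]\le2e^{-x}$.

For $|\theta|\le1/2$, conditioning on $E'$ and using (6) gives
$$\mathbb Ee^{\theta\langle\Pi E',E''\rangle/\nu}\le(1-\theta^2)^{-r/2}\le e^{r\theta^2}.$$
Chernoff's bound with $|\theta|=\min\{1/2,\sqrt{x/r}\}$ yields
$$\Pr\big[|\langle\Pi E',E''\rangle|>\nu(2\sqrt{rx}+4x)\big]\le2e^{-x}.$$
Add the two tail bounds. Integrating the result bounds $\mathbb EZ$. ∎

**Proof of Lemma 4.** Rotation invariance gives $\mathbb E\Gamma\Gamma^\top=I$, which proves the first claim.

For the second, write $\Gamma=\sqrt d\,G/\|G\|_F$, where $G$ is a standard Gaussian $d\times3$ matrix. The ratio $\|\Delta G\|_F^2/\|\Delta\|_F^2$ is a convex combination of $\chi^2_3$ variables. Since $\mathbb E[1/\chi^2_k]=1/(k-2)$, Jensen's inequality shows that its reciprocal has mean at most $1$. As $\|G\|_F$ and $\Gamma$ are independent,
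$$1\ge\mathbb E\frac d{\|G\|_F^2}\cdot\mathbb E\frac{\|\Delta\|_F^2}{\|\Delta\Gamma\|_F^2}=\frac d{3d-2}\,\mathbb E\frac{\|\Delta\|_F^2}{\|\Delta\Gamma\|_F^2}.\qquad∎$$

## Appendix B Proof of Proposition 1

By (1), it suffices to bound $\mathbb E\sum_{t\le T}g_t$. For the analysis, let the algorithm run beyond time $T$. If it aborts in Stage 1 or 2, complete those stages with fictitious noiseless responses. Then $\tilde B$ and $\hat B$ are always defined. Write $F_i=A+BK_i$.

**Step 1: The pulses implement the game.** The response to a pulse $v$ begun at time $t$ is
$$Bv+\xi F_0^hx_t+\xi\sum_{i=0}^{h-1}F_0^iw_{t+h-1-i}.$$
The abort rule and the choice of $h$ give $\|F_0^hx_t\|\le1$. The sign is independent of $x_t$, so the second term is conditionally $1$-sub-Gaussian. Given the sign, the third term is sub-Gaussian with parameter $\kappa\sum_i\|F_0^i\|^2\le4\kappa^3$.

Thus the noise of a pulse is conditionally $\sigma^2$-sub-Gaussian. By iterated conditioning, so is the noise of a query. Let $\mathcal V$ be the energy used by Select, and let $D=\min\{\|\hat B-B\|_F^2,d\}$. Then $\mathbb E[\mathcal V+TD]$ is at most the risk of Select.

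**Step 2: The cost of Stages 1 and 2.** Let $\theta$ be the number of steps in these stages before any abort. A query $v$ injects energy $\|v\|^2$ and takes at most $\|v\|^2/d+h$ steps. There are $O(d\ell)$ queries, so
$$d\theta\le d\tau_0+\mathcal V+Cd^2\ell^2 .$$

Write $u_t=K_0x_t+v_t$. Split $x_t=x_t^v+x_t^w$ into the responses to the pulses and to the noise. With $H=K_0-K^*$,
$$g_t\le C\big(\|v_t\|^2+\|x_t^v\|^2+\|Hx_t^w\|^2\big).$$
By (2) and Young's convolution inequality, the first two terms sum to at most $C(d\tau_0+\mathcal V)$. For the third, Cauchy–Schwarz gives
$$\sum_{t\le\theta}\|Hx_t^w\|^2\le C\sum_{t\le\theta}f(w_t),\qquad f(w)=\sum_{i\ge0}\rho^{-i}\|HF_0^iw\|^2 .$$
The matrix $H$ has $d$ rows and bounded norm, so $\mathbb Ef(w_t)\le Cd$. The event $\{t\le\theta\}$ is determined before $w_t$ is drawn. Hence the last sum has mean at most $Cd\,\mathbb E\theta$.

The expected gap of these stages is therefore at most $C\,\mathbb E\mathcal V+C(n+d)^2\ell^2$.

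**Step 3: A good event.** For block $i$ of Stage 3, put $V_i=\sum x_tx_t^\top$ and $M_i=\sum x_tw_t^\top$, summing over the block. Let $\mathcal E$ be the event that the following hold.

1. $\|w_t\|^2\le Cn\ell$ for all $t\le T$.
2. $\|\tilde B-B\|\le\varepsilon_1$.
3. In each block completed by time $T$, we have $\sum w_tw_t^\top\succeq(\tau_i/2)I$.
4. In each such block, $\beta_i:=\|(V_i+I)^{-1/2}M_i\|^2\le C(\log\det(V_i+I)+n+\ell)$.

We claim that $\Pr[\mathcal E^c]\le C/T^2$. Item 1 follows from (7). For item 2, the matrix $\tilde B-B$ is $(\sigma^2/\tau_0)$-sub-Gaussian. A union bound over $1/4$-nets of the two unit spheres bounds its norm by $C\sqrt{(n+d+\ell)/\tau_0}\le\varepsilon_1$.

Blocks start at stopping times, and there are at most $T$ of them. Item 3 follows from Vershynin (2010, Theorem 5.39). That theorem says that a matrix with $\tau$ independent isotropic $\kappa$-sub-Gaussian rows in $\mathbb R^n$ has least singular value at least $\sqrt\tau-C\sqrt n-z$, with probability at least $1-2e^{-cz^2}$.

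For item 4, Abbasi-Yadkori, Pál and Szepesvári (2011, Theorem 1) give, for each unit vector $a$ and with probability at least $1-p$,
$$\|(V_i+I)^{-1/2}M_ia\|^2\le\kappa\big(\log\det(V_i+I)+2\log(1/p)\big).$$
Apply this on a $1/2$-net with $p=5^{-n}T^{-3}$.

**Step 4: On $\mathcal E$, all gains are safe and there is no abort by time $T$.** By item 2, the convex set used to define $\bar B$ contains $B$. Hence
$$\|\bar B-B\|\le2\varepsilon_1\le1,\qquad\|\bar B-B\|_F^2\le D .$$

Suppose $K_0,\ldots,K_i$ are safe. By (2) and item 1, the state has norm at most $C\sqrt{n\ell+dh}$ in Stages 1 and 2. Each full block multiplies the norm of its initial state by at most $1/2$ and adds at most $C\sqrt{n\ell}$. Within a block, the initial state is amplified by at most $\sqrt{2\kappa}$. So, up to time $T$ and through the end of block $i$,
$$\|x_t\|^2\le C'(n\ell+dh),$$
where $C'$ does not depend on $C_1$ or $C_2$. Since $h\le C(\ell+\log C_1)$, this is at most $X$ when $C_1$ is large.

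Suppose block $i$ is completed before time $T$. The state bound and item 4 give $\beta_i\le Cn\ell$. We bound $V_i$ from below as in Sarkar and Rakhlin (2019). For a unit vector $a$ and $y=F_i^\top a$, we have $2|y^\top M_ia|\le y^\top(V_i+I)y+\beta_i$. Therefore
$$\sum\langle a,x_{t+1}\rangle^2=y^\top V_iy+2y^\top M_ia+\sum\langle a,w_t\rangle^2\ge\tau_i/2-2\kappa-\beta_i .$$
Removing the last state loses at most $X$. So $V_i\succeq(\tau_i/4)I$ when $C_2$ is large. Since $\hat F_i-F_i=M_i^\top V_i^{-1}$,
$$\|\hat F_i-F_i\|^2\le8\beta_i/\tau_i\le Cn\ell/\tau_i\le\varepsilon_0^2/4 .$$

The resulting estimate of $A$ has error
$$(\hat F_i-\bar BK_i)-A=(\hat F_i-F_i)-(\bar B-B)K_i .$$
Its operator norm is at most $\varepsilon_0/2+2\varepsilon_1\sqrt{2\kappa}=\varepsilon_0$. By Lemma 1, $K_{i+1}$ is safe and
$$J(K_{i+1})-J^*\le C\big(n^2\ell/\tau_i+D\big).\tag{8}$$
This completes the induction.

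**Step 5: The cost of Stage 3.** For $i\ge1$, let $\mathcal E_i$ be the event that block $i$ starts by time $T$, with $\|x\|^2\le X$ and with a safe gain satisfying (8). This event and $D$ are determined when the block starts. On $\mathcal E$, the event $\mathcal E_i$ holds for every such block that starts by time $T$.

Gaps are nonnegative. We may therefore replace the indicator of $\mathcal E$ by that of $\mathcal E_i$, run the gain for the full block, and apply (3). The expected contribution of block $i$ is at most
$$C\big(n^2\ell+X+\tau_i\,\mathbb ED\big).$$
Only blocks with $\tau_i\le2T$ contribute. There are $O(\ell)$ of them, and their lengths sum to at most $4T$.

Block $0$ contributes at most $C(d\tau_0+X)$. Indeed $J(K_0)-J^*\le Cd$, because $H$ has $d$ rows and the stationary covariance has bounded norm. The total for Stage 3 on $\mathcal E$ is at most $CT\,\mathbb ED+C(n+d)^2\ell^2$.

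**Step 6: The failure event.** The abort rule ensures that on every path $u_t=K_0x_t+v_t$ with $\|v_t\|^2\le CX$. By (2) and (7), $\mathbb Eg_t^2\le CX^2$ for every $t$. Cauchy–Schwarz now gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E^c}\sum_{t\le T}g_t\Big]\le CTX\sqrt{\Pr[\mathcal E^c]}\le CX .$$

Adding Steps 2, 5 and 6 gives $\mathcal R(T)\le C\,\mathbb E[\mathcal V+TD]+C(n+d)^2\ell^2$. Step 1 completes the proof. ∎
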